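# Breadth, depth, and the production function of a recommender system

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recommender systems learn from many users (breadth) and from several ratings per user (depth). We derive the rate at which one input replaces the other, with no restriction on the distribution of tastes. A platform with $M$ items holds $N$ records, each containing $D$ binary ratings of randomly drawn items. It serves a user whose history is much longer than a record and much shorter than the catalog. We ask for the largest $K$ such that the platform can come within $\varepsilon$ of the best $K$-segment recommender in every population. As $D$ grows in proportion to $\ln(N/M)$, the answer is, to exponential order, $\inf_{1\le\alpha\le2}(N/M)^{1/\alpha}\,\Gamma_\alpha(\varepsilon)^D$. The function $\Gamma$ depends only on payoffs and the number of target items, and has a closed form for one target item and symmetric payoffs. A single prior-free, computationally unconstrained recommender attains this frontier, and none exceeds it. For a class of latent-type populations with random tastes, we also obtain the limiting value of data and identify when a long ported history raises it.

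**Keywords:** recommender system, value of data, learning function, data portability, minimax regret.

## 1 Introduction

A platform can enlarge its data by attracting more users or by learning more about each of them. Many questions about competition in digital markets turn on how these two inputs combine. An entrant with short records needs to know how many users it takes to match an incumbent. A regulator drafting a sharing obligation needs to know what is lost when records are shortened. Both are asking for the isoquants of a production function.

Lee and Wright (2026) study breadth and depth in a model that leaves the correlation between ratings unrestricted. They characterize the value of customization with unlimited users, prove diminishing returns within a fixed history group, and compare depths when there is one previous user. The general interaction between the two inputs is explored by simulation, and its pattern differs across their datasets. This leaves open whether any law governs the tradeoff when tastes are arbitrary.

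This paper finds such a law for large catalogs. We retain Lee and Wright's payoffs, their selection and screening decisions, and their unrestricted population. We change the data in two ways. Each previous user has rated only $D$ random items out of $M$. In addition, the target user's history can be longer than these records, as when she ports it from another platform. We measure output by the number of segments $K$ for which the platform can match a fully informed rival up to a payoff loss $\varepsilon$. A rival that conditions on $C$ binary ratings has $K=2^C$ segments.

We make three contributions. First, we determine the exact exponent of the largest attainable $K$ when the target history is long relative to the records. The result covers any fixed payoffs and any fixed number of target items. The frontier is a lower envelope of Cobb–Douglas functions of $N/M$ and $e^D$, with a breadth elasticity between one half and one. The main difficulty is attaining it. Segments may overlap, ratings may be dependent within a segment, and no single record need reveal the segment it came from.

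Second, we solve for the frontier in closed form with one target item and symmetric payoffs. When records are short relative to $\ln(N/M)$, each additional rating per record is worth a factor $1+\varepsilon^2$ in users. This factor then declines, and it reaches one at an explicit depth. Over the whole range, the required number of users per item falls from $K^2$ to $K$, to exponential order.

Third, for a class of latent-type populations with independent random tastes, we compute the limiting value of data itself. With a long target history, our prior-free recommender does as well as a Bayesian platform that knows the model. When the history is only as long as the records, breadth and depth are perfect complements. A long history permits substitution between them, and it expands the frontier only if breadth exceeds an explicit threshold.

Section 2 discusses earlier work. Section 3 presents the model and results, and Section 4 draws implications for data access. Proofs are collected in Appendix A.

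## 2 Related Literature

The closest paper is Lee and Wright (2026), which seeks a statistical foundation for the across-user and within-user learning functions of Hagiu and Wright (2023). Colla Rizzi (2025) studies the interaction of observations and features in a Bayesian prediction model, and Schäfer and Sapi (2023) document complementarities between the two forms of learning in search. Our main result differs in requiring no prior or parametric family.

A literature in computer science asks how much data collaborative filtering needs. Kleinberg and Sandler (2003), Bresler et al. (2014), and Zhu et al. (2014) give guarantees for populations with a specified cluster structure. The last of these shows that about $MK$ ratings, up to a logarithmic factor, are needed and suffice to recover $K$ separated clusters under their sampling conditions. Our benchmark is the best segmentation of an arbitrary population, in the spirit of Kleinberg et al. (2004).

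Learning from short records is also studied elsewhere. Huang et al. (2018) recover structured low-rank probability matrices from a number of pairs linear in the catalog size. For mixtures of $K$ linear regressions, Kong et al. (2020) obtain sufficient conditions that involve both a $K^2$ factor and batches of logarithmic size. Aliakbarpour et al. (2024) learn shared representations from very few samples per task. The quantities $K$, $K^2$ and $\ln K$ thus have precedents. We are not aware of an earlier determination of the frontier connecting them.

Several of our tools are borrowed. The information bound behind our impossibility result is a soft-covering estimate (Wyner, 1975; Hayashi, 2006). The statistic defining $\Gamma$ is a transform of Sibson's (1969) information, whose orders between one and two also govern the soft-covering exponent of Yagli and Cuff (2019). Our recommender uses minimum-distance fitting, as in Yatracos (1985). Its analysis uses the greedy refinement of regularity lemmas (Frieze and Kannan, 1999; Tao, 2006). What we add is that the information bound can be attained in every population.

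## 3 The production function of data

### 3.1 The model

The catalog contains $M$ items. A user is a vector $x\in\{0,1\}^M$, where $x_i=1$ means that she likes item $i$. A *population* is any distribution $\mu$ on such vectors.

The target user is drawn from $\mu$ and faces a menu of $I\ge1$ target items. The platform recommends one of them or none, and she follows the recommendation. She receives $v_1>0$ from an item she likes, $v_0\le0$ from one she dislikes, and zero otherwise. We scale payoffs so that $v_1,|v_0|\le1$ and write $u(z)=v_1z+v_0(1-z)$. For a random variable $z\in[0,1]$ with independent copies $z_1,\dots,z_I$, let

$$U(z)=\mathbb E\max\{0,u(z_1),\dots,u(z_I)\}.$$

This is the value of optimal selection and screening when the items' known success probabilities are distributed as $z$.

**Data**

The platform has $N$ *records*. Each lists $D$ items and the ratings given to them by one user, drawn independently from $\mu$. The platform also sees the target user's *history*, which lists $L$ items and her ratings of them. All items in records, histories and menus are drawn independently and uniformly from the catalog.

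**Recommender system and benchmark**

A *policy* $\pi$ maps menus to recommendations, and $W(x,\pi)$ is its expected payoff to user $x$. A *recommender* chooses a policy, possibly at random, from the records and the history. It does not know $\mu$. Let $V(\mu)$ be the expected user payoff it delivers.

**Definition 1** *The value of $K$ segments is*

$$V_K(\mu)=\max_{\pi_1,\dots,\pi_K}\ \mathbb E_{x\sim\mu}\max_{k\le K}W(x,\pi_k).$$

*The shortfall of a recommender is $\sup_\mu\{V_K(\mu)-V(\mu)\}$.*

The benchmark knows the population and may form its segments from any information about the user. In particular, $V_{2^C}$ is at least the asymptotic value in Proposition 1 of Lee and Wright (2026), averaged over menus, for every choice of $C$ binary conditioning items.

**Definition 2** *A large market is a sequence of environments, with $I$, $v_1$ and $v_0$ fixed, along which*

$$D\to\infty,\qquad \frac LD\to\infty,\qquad \frac ML\to\infty,\qquad \frac{\ln(N/M)}D\to b,\qquad\frac{\ln K}D\to c,$$

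*where $b,c\in(0,\infty)$.*

The ratios $L/D$ and $M/L$ may diverge arbitrarily slowly. The first makes the records, rather than the target history, the scarce input. The second ensures that the menu rarely contains an item the user has already rated.

### 3.2 The frontier

The hardest tastes to learn are those that matter for payoffs while leaving little trace in ratings. We measure both aspects.

**Definition 3** *A taste pattern is a finitely valued random pair $(g,z)$, where $g$ is an item's known genre and $z\in[0,1]$ is its success probability. Its hidden value is $U(z)-U(\mathbb E[z\mid g])$. For $\alpha\in[1,2]$, its visibility is*

$$S_\alpha(g,z)=\Big(\mathbb E\big[(\|z\|_{\alpha|g}+\|1-z\|_{\alpha|g})^\alpha\big]\Big)^{1/\alpha},\qquad \|z\|_{\alpha|g}=\mathbb E[z^\alpha\mid g]^{1/\alpha}.$$

Let $\bar\varepsilon$ be the supremum of the hidden values. For $0<\varepsilon<\bar\varepsilon$, let $\Gamma_\alpha(\varepsilon)$ be the infimum of $S_\alpha$ over patterns with hidden value at least $\varepsilon$. With $B$ standing for $\ln(N/M)$, define

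$$\Phi_\varepsilon(B,D)=\inf_{1\le\alpha\le2}\Big\{\frac B\alpha+D\ln\Gamma_\alpha(\varepsilon)\Big\}.\tag{1}$$

Our main result is that the largest attainable $\ln K$ is asymptotic to $\Phi_\varepsilon(B,D)$.

**Proposition 1** *Consider a large market and let $0<\varepsilon<\bar\varepsilon$.*

1. *If $c<\Phi_\varepsilon(b,1)$, the panel recommender described below has shortfall at most $\varepsilon+o(1)$. It uses neither $K$ nor $\varepsilon$.*
2. *If $c>\Phi_\varepsilon(b,1)$, every recommender has shortfall at least $\varepsilon-o(1)$.*

For intuition, suppose there are $K$ unrelated segments, so that the platform must learn about $MK$ numbers. A record helps only to the extent that it can be attributed to its segment. If $\Lambda$ is the likelihood ratio in favor of that segment, the posterior odds are about $\Lambda/K$, and the record carries information of about $\mathbb E\min\{1,\Lambda/K\}$. To exponential order, and against the least favorable background of other users, this equals $\min_\alpha K^{1-\alpha}S_\alpha^{\alpha D}$. Equating $N$ times this quantity with $MK$ gives (1).

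This count explains part (2), but it gives no method for part (1). The platform does not know the segments to which it should attribute records. Moreover, a slight tendency among many other users can mask a strong taste in a small segment. The following recommender overcomes both problems.

**The panel recommender**

Let $T=\lfloor\min\{(\log_4D)/(2I),\sqrt{L/D}\}\rfloor$, which tends to infinity. A *labeling* is a map $\chi$ from the catalog to a finite set. The *$\chi$-summary* of a record counts its likes and dislikes for each label.

1. *Fit.* For each labeling with values in $\{1,\dots,4^T\}$, compare the empirical distribution of summaries with the distribution implied by a candidate population. Choose a population $\nu$ that minimizes the largest of these Hellinger distances.
2. *Simulate.* Draw a panel of synthetic users independently from $\nu$, in $T$ blocks of size $\lceil(N/M)^3\rceil$. Any group of at most $T$ panel members labels each item by their ratings of it.
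3. *Customize.* Divide the target history into $\lfloor L/I\rfloor$ trial menus. Among all policies that depend on the menu only through one group's labels, use one with the highest payoff on the trial menus.

The last step is a form of user-based collaborative filtering in which the neighbors are synthetic. We make no claim of computational efficiency.

**Corollary 1** *For $0<\varepsilon<\bar\varepsilon$, the function $\Phi_\varepsilon$ is nondecreasing, concave and homogeneous of degree one on $B,D>0$. It has increasing differences, and $B/2\le\Phi_\varepsilon(B,D)\le B$.*

Attainable customization, measured by $\ln K$, therefore has constant returns to scale in log breadth and depth. Each input has a diminishing marginal product and weakly raises that of the other. The bounds show the limits of substitution: to exponential order, $K^2$ users per item always suffice, and no depth brings the requirement below $K$.

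### 3.3 The exchange rate between breadth and depth

We now take the case that Lee and Wright use for their finite-sample analysis. Let $\sigma$ be a fair random sign, and for $a,t\in[0,1]$ define

$$F_a(B,D)=\min_{1\le\alpha\le2}\Big\{\frac B\alpha+D\ln\|1+a\sigma\|_\alpha\Big\},\qquad \iota(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t).$$

**Proposition 2** *Let $I=1$, $(v_1,v_0)=(1,-1)$ and $0<\varepsilon<1$. Then $\Phi_\varepsilon=F_\varepsilon$, and*

$$F_\varepsilon(B,D)=\begin{cases}
\frac12B+\frac12D\ln(1+\varepsilon^2)&\text{if } B/D\ge\iota\big(\frac{2\varepsilon}{1+\varepsilon^2}\big),\\[3pt]
B&\text{if } B/D\le\iota(\varepsilon),\\[3pt]
D\big[\frac{1+t}2\ln(1+\varepsilon)+\frac{1-t}2\ln(1-\varepsilon)\big]&\text{otherwise, where }\iota(t)=B/D.
\end{cases}\tag{2}$$

*In a large market with $b/2<c<\min\{b,(b+\ln2)/2\}$, the least possible shortfall converges to the unique $\varepsilon$ satisfying $F_\varepsilon(b,1)=c$.*

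In the first case, the isoquant is

$$N=\frac{MK^2}{(1+\varepsilon^2)^D}$$

to exponential order. Measured in users, the worth of a record then grows exponentially with its length. Each added rating is evidence about its own item, and it also helps attribute all the other ratings in the record. This is a super-additivity in learning, distinct from the super-additivity in conditioning that Lee and Wright identify. In the second case, a typical record can already be attributed, and further depth has no effect on the exponent. In the remaining case, learning comes from the minority of records that express their segment's taste unusually clearly.

**Example**

Let $\varepsilon=1/2$. Along the limiting frontier, one more rating per record is worth 25% more users as long as $D$ is below about $2.7\ln(N/M)$. The premium then declines, reaching zero at about $7.6\ln(N/M)$.

### 3.4 The joint learning function

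Proposition 1 is a guarantee across all populations. We next show that $F$ also determines the value of data within a class of latent-type populations, for any fixed $I$ and payoffs.

A *tiered population* has a fixed, finite set of tiers. Tier $j$ has share $w_j>0$ and reliability $a_j\in(0,1)$. It is divided equally among $K_j$ types, where $\ln K_j/D\to c_j\in(0,\infty)$. Each type has a taste vector $\theta$, drawn independently and uniformly from $\{-1,1\}^M$. A user of that type likes item $i$ with probability $(1+a_j\theta_i)/2$, independently across items. The gain from knowing her taste vector is

$$G_j=U\big(\tfrac{1+a_j\sigma}2\big)-U\big(\tfrac12\big).$$

Let $V^*$ be the highest payoff, averaged over taste vectors, that any recommender can deliver. This is the value of data to a Bayesian platform that knows the model.

**Proposition 3** *Consider a tiered population with $D\to\infty$ and $\ln(N/M)/D\to b\in(0,\infty)$.*

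1. *Suppose $L/D\to\infty$, $M/L\to\infty$, and $c_j\ne F_{a_j}(b,1)$ for all $j$. Then*

$$V^*\to U\big(\tfrac12\big)+\sum_jw_jG_j\,\mathbf 1\{c_j<F_{a_j}(b,1)\},$$

*and the expected payoff of the panel recommender has the same limit.*

2. *Suppose instead that $L=D-I$, $M/D\to\infty$, and $c_j\ne\min\{b,\iota(a_j)\}$ for all $j$. Then*

$$V^*\to U\big(\tfrac12\big)+\sum_jw_jG_j\,\mathbf 1\{c_j<\min\{b,\iota(a_j)\}\}.$$

Value rises in steps as the frontier passes successive tiers. This gives a limiting counterpart to the cascading curves in Lee and Wright's simulations.

In part (2), a record is as long as a history plus a menu, as in their model. The frontier $\min\{B,D\iota(a)\}$ then has fixed proportions, and the cross-difference of limiting value in breadth and depth is never negative. In part (1), both signs occur. A tier contributes a positive cross-difference if only a joint expansion brings it inside the frontier, and a negative one if either expansion alone does so. The measured sign can therefore vary across populations that share the same technology.

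Comparing the two parts gives the value of porting a long history. By (2), the frontiers coincide when $B\le D\iota(a)$, and the long-history frontier is strictly higher when $B>D\iota(a)$.

## 4 Conclusion

We have characterized, to exponential order and without restricting tastes, how much customization a given breadth and depth of data can support when target histories are long. The resulting production function depends on the recommendation problem only through the least visibility of a taste pattern with a given hidden value.

The formula bears on the design of data access. Shortening shared records can be offset by supplying more of them, but the required number of users per item may rise to its square. Beyond an explicit depth in the benchmark case, longer records leave the exponent unchanged. In tiered populations, portability adds no limiting value for a recipient whose breadth is below the threshold in Section 3.4. This supports, and qualifies, Lee and Wright's suggestion that portability and pooled access be assessed together.

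Three limitations suggest further work. Our results omit subexponential factors, which may matter at practical sample sizes. We assume random exposure to items, whereas users and platforms usually influence what is rated. Finally, we do not know whether the frontier can be reached with feasible computation.

## A Appendix - Proofs of Propositions

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $\mathrm{MI}$ for mutual information, and $d_H(P,P')^2=\sum(\sqrt P-\sqrt{P'})^2$, so that $d_H^2\le\mathrm{KL}$. Besides the inequalities of Pinsker and Hoeffding, we use three standard facts.

* **(F1)** On an alphabet of size $m$, $n$ draws have at most $(n+1)^m$ possible empirical distributions. Under independent draws from $P$, each such distribution $Q$ has probability between $(n+1)^{-m}e^{-n\mathrm{KL}(Q\|P)}$ and $e^{-n\mathrm{KL}(Q\|P)}$ (Cover and Thomas, 2006, Chapter 11).
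* **(F2)** Choosing the empirically best of $m$ rules on $n$ i.i.d. trials, with payoffs in $[-1,1]$, loses at most $\sqrt{2\ln m/n}$ in expectation relative to the best rule. This follows from Hoeffding's lemma.
* **(F3)** A continuous convex–concave function on a product of compact convex sets has a saddle point (Sion, 1958).

For a labeling $g$ and a uniform item $i$, write $x^g=\mathbb E[x_i\mid g(i)]$. Menu items are independent, so $U(x^g)$ is the best payoff that user $x$ can obtain from a policy depending only on $g$-labels. If $z$ and $z'$ are jointly distributed, then

$$|U(z)-U(z')|\le\min\{2I\,\mathbb E|z-z'|,\ 2\|z-z'\|_\infty\}.\tag{3}$$

### A.1 Proof of Proposition 1

**Proof of part (1).** We use four lemmas. All asymptotic bounds are uniform in $\mu$. Let $\mu^\chi$ be the distribution of a record after its items are replaced by their $\chi$-labels.

**Lemma 1** *With probability at least $1-e^{-D}$, we have $d_H(\mu^\chi,\nu^\chi)^2\le e^{-bD+o(D)}$ simultaneously for all labelings $\chi$ with at most $4^T$ values.*

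(Proof of Lemma 1.) Since $4^T\le\sqrt D$, a summary takes at most $m=(D+1)^{2\cdot4^T}=e^{o(D)}$ values. By (F1), the empirical distribution of summaries has relative entropy above $t$ from the true one with probability at most $(N+1)^me^{-Nt}$. Set

$$t=\frac{TM\ln4+m\ln(N+1)+D}N.$$

Because $\ln(N+1)\le M+O(D)$, we have $t=e^{-bD+o(D)}$. Take a union bound over the $4^{TM}$ labelings. With probability at least $1-e^{-D}$, the population $\mu$ fits every empirical distribution within Hellinger distance $\sqrt t$. The minimizer $\nu$ then does so too, and the summary distributions of $\mu$ and $\nu$ are within $2\sqrt t$. Given its summary, a labeled record is uniformly ordered under either population. Hence the same bound holds for $\mu^\chi$ and $\nu^\chi$. $\square$

For labelings $g$ and $h$, define

$$\rho(x)=\mathbb E\,|x^{(g,h)}-x^g|.$$

We say that $g$ *$\gamma$-settles* $h$ if $\nu\{x:\rho(x)>\gamma\}\le e^{-2bD}$. In words, $h$ adds little to $g$ for almost all synthetic users.

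**Lemma 2** *Fix $\gamma>0$ and $q\ge2$, and take $e^{O(D)}$ labelings $h$, each with at most $q$ values, specified before the panel is drawn. With probability tending to one, each is $\gamma$-settled by the labeling of some group of at most $T_0=\lceil\ln q/(2\gamma^2)\rceil$ panel members.*

(Proof of Lemma 2.) For large $D$ we have $T\ge T_0$. Fix $h$ and start with a constant $g$. At step $t$, stop if $g$ settles $h$. Otherwise, find a member $x$ of block $t$ with $\rho(x)>\gamma$ and append her ratings to $g$. The search fails with probability at most $\exp(-(N/M)^3e^{-2bD})=\exp(-e^{bD+o(D)})$. This remains negligible after a union bound over steps and labelings.

By Pinsker's and Jensen's inequalities, a successful step lowers the entropy of $h(i)$ given $g(i)$ by

$$\mathrm{MI}(x_i;h\mid g)\ge2\,\mathbb E\big(x^{(g,h)}-x^g\big)^2>2\gamma^2.$$

This entropy starts at no more than $\ln q$, so the procedure stops within $T_0$ steps. $\square$

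The next lemma transfers information from synthetic users to real ones. It is the step that rules out masking by the rest of the population.

**Lemma 3** *Fix $s>0$, $\rho_0\in(0,1]$, $\kappa\in(0,1)$ with $\kappa\ln(2/\rho_0)<s/8$, and $0<\gamma\le e^{-2b/\kappa}$. Let $p=2\lceil\kappa D/2\rceil$ and $n=D-p$. Suppose that the event in Lemma 1 holds, that $\chi=(g,h)$ has a bounded number of values, and that $g$ $\gamma$-settles $h$. Let $X$ be a set of users with $\rho(x)\ge\rho_0$. Let $E$ be an event determined by the last $n$ labeled ratings of a record and independent randomization. Then, for large $D$,*

$$\Pr\nolimits_\mu(x\in X,\ E)\le e^{sD/8}\Big(e^{-bD}+e^{-bD/2}\min\{\Pr\nolimits_\mu(E),\Pr\nolimits_\nu(E)\}^{1/2}\Big).$$

(Proof of Lemma 3.) Let $f$ be a $\pm1$-valued function of $(g,h)$. To a labeled rating $(g,h,y)$ assign the number $\xi=y\,(f-\mathbb E[f\mid g])/2\in[-1,1]$. For user $x$, its mean is

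$$\mathbb E_x\xi=\tfrac12\mathbb E\big[(x^{(g,h)}-x^g)f\big].$$

Thus $|\mathbb E_x\xi|\le\rho(x)/2$, with equality for a suitable $f$.

Let $\psi=\mathbf 1_E\prod_{j\le p}\xi_j$. Given $x$, the entries of a record are independent, so $\mathbb E_x\psi=(\mathbb E_x\xi)^p\Pr_x(E)$. Because $p$ is even, this is nonnegative for every user. If $\chi$ has $q'$ values, there are $2^{q'}$ choices of $f$, and one of them satisfies

$$\mathbb E_\mu\psi\ge2^{-q'}(\rho_0/2)^p\Pr\nolimits_\mu(x\in X,\ E).$$

On the other hand, settling gives $\mathbb E_\nu\psi\le\gamma^p+e^{-2bD}\le2e^{-2bD}$.

For distributions $P,P'$ at Hellinger distance $d_H$ and any $|\psi|\le1$, write $P-P'=(\sqrt P-\sqrt{P'})^2+2\sqrt{P'}(\sqrt P-\sqrt{P'})$. The Cauchy–Schwarz inequality gives

$$|\mathbb E_P\psi-\mathbb E_{P'}\psi|\le d_H^2+2d_H(\mathbb E_{P'}\psi^2)^{1/2}.$$

Apply this to $\mu^\chi$ and $\nu^\chi$ in either order. Appending independent randomization leaves their distance unchanged, and $\psi^2\le\mathbf 1_E$. Lemma 1 now yields the claimed inequality with the factor $(2/\rho_0)^pe^{o(D)}$, which is eventually below $e^{sD/8}$. $\square$

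The last lemma selects the event $E$.

**Lemma 4** *Let $P$ be a full-support distribution on a finite set, $\mathcal N$ a nonempty compact convex set of full-support distributions, and $c'$ a real number. Define*

$$b^*=\max_{\alpha\in[1,2],\,P'\in\mathcal N}\Big\{\alpha c'-\ln\sum P^\alpha P'^{\,1-\alpha}\Big\}.$$

*There is a distribution $Q$ such that, for all $P'\in\mathcal N$,*

$$c'+\mathrm{KL}(Q\|P)\le b^*\quad\text{and}\quad2\big(c'+\mathrm{KL}(Q\|P)\big)-\mathrm{KL}(Q\|P')\le b^*.$$

(Proof of Lemma 4.) For $\lambda\in[0,1]$, consider

$$(1+\lambda)\big(c'+\mathrm{KL}(Q\|P)\big)-\lambda\mathrm{KL}(Q\|P')=(1+\lambda)c'+\mathrm{KL}(Q\|P)+\lambda\sum Q\ln\frac{P'}P.\tag{4}$$

This is convex in $Q$. It is concave in $(\lambda,Z)=(\lambda,\lambda P')$, because $\lambda\ln(Z/\lambda)$ is jointly concave. The pairs $(\lambda,Z)$ form a compact convex set, and the function is continuous because $\ln P'$ is bounded on $\mathcal N$. Its minimum over $Q$ is attained at $Q\propto P^{1+\lambda}P'^{-\lambda}$ and equals $(1+\lambda)c'-\ln\sum P^{1+\lambda}P'^{-\lambda}\le b^*$. By (F3), one $Q$ keeps (4) at most $b^*$ for all $(\lambda,P')$. Take $\lambda=0$ and $\lambda=1$. $\square$

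We now prove part (1). Fix $\delta\le1/2$ with $1/\delta$ a positive integer. Let $s=\Phi_\varepsilon(b,1)-c$. Since $\Gamma_1=1$, we have $0<s<b$, and (1) gives

$$\alpha\big(c-\ln\Gamma_\alpha(\varepsilon)\big)\le b-s\qquad\text{for all }\alpha\in[1,2].\tag{5}$$

Set $\rho_0=\varepsilon/(2I)$ and $\eta=\delta/4$. Choose $\kappa$ as in Lemma 3 and small enough that $c'=c/(1-\kappa)\le c+s/16$. Then choose $\gamma$ as in Lemma 3 and small enough that $1-\gamma/\eta^2\ge e^{-s/8}$.

Partition users according to which of the benchmark's $K$ policies is best for them, and let $k(x)$ denote the segment of $x$. Let $h_k$ label each item by its mean rating in segment $k$, rounded to the nearest multiple of $\delta$. Acting on rounded means costs at most $2\delta$, so

$$V_K(\mu)\le\mathbb E_\mu U\big(x^{h_{k(x)}}\big)+2\delta.\tag{6}$$

With probability tending to one, the event in Lemma 1 holds and each $h_k$ is $\gamma$-settled by a labeling $g_k$ from a group of bounded size. We work on this event.

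*Claim.* For large $D$ and every $k$, the set

$$X_k=\big\{x:U(x^{(g_k,h_k)})-U(x^{g_k})\ge\varepsilon+\delta\big\}$$

has $\mu(X_k)<\delta/K$.

Suppose not, and drop the subscripts on $g$ and $h$. By (3), $\rho(x)\ge\rho_0$ on $X_k$. Discard labels that no item carries, and flip each of the last $n$ ratings independently with probability $\eta$. Let $P_x$ be the distribution of one resulting labeled rating for user $x$. Its success probability given the label is $z_x=\eta+(1-2\eta)x^{(g,h)}$. For $x\in X_k$, inequality (3) shows that the pattern $(g,z_x)$ has hidden value at least $\varepsilon+\delta-4\eta=\varepsilon$.

Let $\mathcal N$ consist of all distributions of a labeled rating that have the true label frequencies and whose success probability $z'(g,h)$ satisfies

$$\eta\le z'\le1-\eta,\qquad \mathbb E\big|z'-\mathbb E[z'\mid g]\big|\le\gamma.$$

This set is compact and convex, and it contains $P_x$ whenever $\rho(x)\le\gamma$. Take $x\in X_k$ and $P'\in\mathcal N$, and write $R=\mathbb E[z'\mid g]$. The map $t\mapsto t^{1-\alpha}$ is $\eta^{-2}$-Lipschitz on $[\eta,1]$, so

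$$\begin{aligned}\sum P_x^\alpha P'^{\,1-\alpha}&\ge\mathbb E\big[z_x^\alpha R^{1-\alpha}+(1-z_x)^\alpha(1-R)^{1-\alpha}\big]-\gamma/\eta^2\\&\ge S_\alpha(g,z_x)^\alpha-\gamma/\eta^2\ \ge\ \Gamma_\alpha(\varepsilon)^\alpha e^{-s/8}.\end{aligned}$$

The second step conditions on $g$ and uses Jensen's inequality in the form $t_1^\alpha R^{1-\alpha}+t_0^\alpha(1-R)^{1-\alpha}\ge(t_1+t_0)^\alpha$. The third uses $S_\alpha\ge\Gamma_\alpha(\varepsilon)\ge1$. Together with (5), this shows that Lemma 4 applies to $P_x$ with $b^*\le b-3s/4$.

Round the resulting $Q$ down to multiples of $1/n$, assigning the remaining mass to a most likely symbol under $P_x$. This does not increase $-\sum Q\ln P_x$. It changes the entropy of $Q$ by $o(1)$, since the alphabet is bounded. It also changes the last term of (4) by $o(1)$, since $|\ln(P'/P_x)|\le\ln(1/\eta)$. Put $b'=b-s/2$ and $J(Q)=\min_{P'\in\mathcal N}\mathrm{KL}(Q\|P')$. For large $D$, the rounded distribution $Q_x$ satisfies

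$$c'+\mathrm{KL}(Q_x\|P_x)\le\min\Big\{b',\frac{b'+J(Q_x)}2\Big\}.\tag{7}$$

There are only polynomially many possible $Q_x$. Hence one of them, $Q$, is shared by a set $X\subseteq X_k$ with $\mu(X)\ge e^{-cD-o(D)}=e^{-c'n-o(D)}$. Let $E$ be the event that the $n$ perturbed labeled ratings have empirical distribution $Q$, and write $J=J(Q)$. By (F1), (7) and $n\le D$,

$$\Pr\nolimits_\mu(x\in X,\ E)\ge e^{sD/4-o(D)}\max\big\{e^{-bD},\ e^{-bD/2-nJ/2}\big\}.$$

By (F1) and settling, $\Pr_\nu(E)\le e^{-nJ}+e^{-2bD}$. Lemma 3 therefore gives

$$\Pr\nolimits_\mu(x\in X,\ E)\le e^{sD/8}\big(2e^{-bD}+e^{-bD/2-nJ/2}\big).$$

The two bounds are incompatible for large $D$, which proves the claim.

The logarithm of the number of policies considered by the recommender is at most $O(TD)+2^{TI}\ln(I+1)=o(L)$. By (F2), conditional on the records and the panel, each user $x$ receives an expected payoff of at least

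$$\max_gU(x^g)-o(1),\tag{8}$$

where $g$ ranges over the labelings of panel groups. We have $U(x^{h_k})\le U(x^{(g_k,h_k)})$ and $0\le U\le1$, and the sets $X_k$ have total mass below $\delta$. Combining (6) and (8) gives $V_K(\mu)-V(\mu)\le\varepsilon+4\delta+o(1)$. Since $\delta$ can be arbitrarily small, part (1) follows.

**Proof of part (2).** There are a pattern $(g,z)$ with hidden value at least $\varepsilon$ and an $\alpha\in[1,2]$ such that $c>b/\alpha+\ln S_\alpha(g,z)$. By continuity we may take $\lambda=\alpha-1>0$. Assign genres $g_i$ to the items so that their frequencies converge to the distribution of $g$.

Fix $\beta\in(0,1)$ and construct a random population. A share $1-\beta$ is divided equally among $K'=K-1$ types. Type $k$ likes item $i$ with probability $z_i^k$. The entries of $\Theta=(z_i^k)$ are independent, with $z_i^k$ distributed as $z$ given $g=g_i$. The remaining *background* users like item $i$ with probability $R(g_i)$, where

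$$R(g)=\frac{\|z\|_{\alpha|g}}{\|z\|_{\alpha|g}+\|1-z\|_{\alpha|g}}.$$

Given these probabilities, ratings are independent across items.

We first bound the information in one record. Condition on its items and let $Y$ be the ratings of the distinct ones. Denote the distribution of $Y$ by $P_k$ for type $k$, by $P_0$ for the background, and by $P_\Theta$ for the population. Let $\bar P=\mathbb EP_\Theta\ge\beta P_0$. The information is $\mathbb E\ln(P_\Theta(Y)/\bar P(Y))$.

If the record comes from type $k$, then $Y$ is independent of the other types' parameters. Averaging over them inside the logarithm, by Jensen's inequality, gives the upper bound $\mathbb E\ln(1+P_k(Y)/(K'\bar P(Y)))$. For a background record, the same argument gives the bound zero. Since $\ln(1+t)\le t^\lambda/\lambda$,

$$\mathrm{MI}(\Theta;\text{record})\le\frac{(\beta K')^{-\lambda}}\lambda\,\mathbb E\sum_{y:P_k(y)>0}P_k(y)^\alpha P_0(y)^{-\lambda}\le e^{D(-\lambda c+\alpha\ln S_\alpha+o(1))}.\tag{9}$$

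For the last step, the expected sum factors over the distinct items. By the choice of $R$, an item of genre $g$ contributes $(\|z\|_{\alpha|g}+\|1-z\|_{\alpha|g})^\alpha$. Each factor is at least one, so including repeated items can only increase the product. Averaging over the $D$ independent items gives (9).

Records are independent given $\Theta$, and the vectors $z^k$ are independent. Hence

$$\frac1{K'(M-L)}\sum_k\mathrm{MI}(z^k;\text{records})\le\frac{N\cdot\mathrm{MI}(\Theta;\text{record})}{K'(M-L)}\le e^{D(b-\alpha c+\alpha\ln S_\alpha+o(1))}\to0.\tag{10}$$

Now reveal to the recommender the target user's type $k$ and the values of $z^k$ on her history. Her ratings then say nothing further about other items. Order the catalog uniformly at random. Let $\phi_k(l)$ be the mutual information between the $(l+1)$th entry of $z^k$ and the pair consisting of the records and the first $l$ entries, averaged over orderings. By symmetry, $\phi_k$ is nondecreasing. Because the entries are independent, the chain rule gives $\sum_{l<M}\phi_k(l)=\mathrm{MI}(z^k;\text{records})$. Thus $\phi_k(l)\le\mathrm{MI}(z^k;\text{records})/(M-L)$ for $l\le L$.

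By (10) and Pinsker's inequality, the posterior mean of $z_i^k$ at a random unrated item differs from $\mathbb E[z\mid g=g_i]$ by $o(1)$ in expectation. The menu meets the history with probability at most $IL/M=o(1)$. By (3), the recommender therefore delivers at most $U(\mathbb E[z\mid g])+o(1)$ on average to the $K'$ types. It delivers at most $U(R(g))+o(1)$ to the background.

The benchmark can use one policy per type and one for the background. On average these deliver $U(z)-o(1)$ and $U(R(g))-o(1)$, respectively. Some realization of $\Theta$ thus has $V_K-V\ge(1-\beta)\varepsilon-o(1)$. Letting $\beta\downarrow0$ completes the proof. ■

### A.2 Proof of Corollary 1

**Proof.** We have $\Gamma_1=1$, and $\Gamma_\alpha\ge1$ by the triangle inequality. This gives the bounds and monotonicity. As an infimum of linear functions, $\Phi_\varepsilon$ is concave and homogeneous of degree one. Its right derivative in $B$ is therefore a nonincreasing function of $B/D$, and so is nondecreasing in $D$. ■

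### A.3 Proof of Proposition 2

**Proof.** The key step is to identify the least visible pattern.

**Lemma 5** *Let $m\in[-1,1]$ be a random variable and $r=\mathbb E|m|-|\mathbb Em|$. For $\alpha\in[1,2]$,*

$$\|1+m\|_\alpha+\|1-m\|_\alpha\ge2\|1+r\sigma\|_\alpha.$$

(Proof of Lemma 5.) The cases $r=0$ and $\alpha=1$ are immediate. Otherwise, change signs if necessary so that $\mathbb Em\ge0$. Let $A=\{m>0\}$, $a=\Pr(A)$ and $v=r/2=-\mathbb E[m\mathbf 1_{A^c}]$. None of the following three changes increases the left side.

First, replace $m$ by its conditional means on $A$ and $A^c$, which is a contraction in each norm. Second, replace $m$ by $m-t(1+m)$ with $t=\mathbb Em/(1+\mathbb Em)$. This lowers the first norm by $t\|1+m\|_\alpha$ and raises the second by at most that amount. The new variable lies in $[-1,1]$, has mean zero, and has integral at most $-v$ over $A^c$. Third, shrink it until that integral equals $-v$. The left side is even and convex in the scale, so it cannot rise.

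We may thus assume that $m=x:=v/a$ on $A$ and $m=-y:=-v/(1-a)$ on $A^c$, where $a\in[v,1-v]$. The left side is $Z(a)^{1/\alpha}+Z(1-a)^{1/\alpha}$, with

$$Z(a)=a(1+x)^\alpha+(1-a)(1-y)^\alpha\ge1,$$

and the right side is $2Z(1/2)^{1/\alpha}$. It suffices to show that $Z^{1/\alpha}$ is convex on $[v,1-v]$.

Put $\lambda=\alpha-1$. In the interior of this interval, $Z'=f_2(y)-f_1(x)$, where

$$f_1(x)=1-(1+x)^\lambda(1-\lambda x),\qquad f_2(y)=1-(1-y)^\lambda(1+\lambda y).$$

Both functions vanish at zero and are at most one. Their derivatives, $\alpha\lambda x(1+x)^{\lambda-1}$ and $\alpha\lambda y(1-y)^{\lambda-1}$, are nonnegative and increasing. Consequently,

$$Z''=\frac{xf_1'(x)}a+\frac{yf_2'(y)}{1-a}\ge f_1(x)+f_2(y)\ge(Z')^2.$$

Since $Z\ge1$, we obtain $ZZ''\ge(1-1/\alpha)(Z')^2$, which is the required convexity. $\square$

Given a pattern, set $m=2z-1$ and $r_g=\mathbb E[|m|\mid g]-|\mathbb E[m\mid g]|$. Its hidden value is $\mathbb Er_g$. Applying Lemma 5 within each genre gives $S_\alpha^\alpha\ge\mathbb E(1+r_g\sigma)^\alpha$, with $\sigma$ independent of $g$. The function $r\mapsto\mathbb E(1+r\sigma)^\alpha$ is convex and nondecreasing on $[0,1]$. Hence a hidden value of at least $\varepsilon$ implies $S_\alpha\ge\|1+\varepsilon\sigma\|_\alpha$. A single genre with $z=(1+\varepsilon\sigma)/2$ attains this bound, so $\Phi_\varepsilon=F_\varepsilon$.

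Next, let $\ell(\alpha)=\ln\mathbb E(1+\varepsilon\sigma)^\alpha$. Let $t_\alpha$ be the mean of $\sigma$ under weights proportional to $(1+\varepsilon\sigma)^\alpha$. It increases from $t_1=\varepsilon$ to $t_2=2\varepsilon/(1+\varepsilon^2)$, and $\alpha\ell'-\ell=\iota(t_\alpha)$. The objective $(B+D\ell(\alpha))/\alpha$ therefore has derivative $(D\iota(t_\alpha)-B)/\alpha^2$. Its minimum is at $\alpha=2$ in the first case of (2) and at $\alpha=1$ in the second. In the third case it is at $\iota(t_\alpha)=B/D$, where its value is $D\ell'(\alpha)$. This proves (2).

Finally, $F_\varepsilon(b,1)$ is continuous and nondecreasing in $\varepsilon$, rising from $b/2$ at zero to $\min\{b,(b+\ln2)/2\}$ at one. It is strictly increasing wherever it is below $b$, because the minimizing $\alpha$ then exceeds one. The stated solution is therefore unique. Applying Proposition 1 on either side of it gives the limit. ■

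### A.4 Proof of Proposition 3

**Proof.** Say that a rating of item $i$ *agrees* with $\theta$ if it equals $(1+\theta_i)/2$. A user's *agreement rate* is the fraction of the catalog on which she agrees. Let $\zeta=(D/M)^{1/4}$, so that $\zeta\to0$ and $M\zeta^2/D\to\infty$. There are $e^{O(D)}$ types. By Hoeffding's inequality, the following hold with probability tending to one over the taste vectors:

* every taste vector has mean $O(\zeta)$;
* apart from a fraction of each type that is smaller than any exponential in $D$, a tier-$j$ user has agreement rate $(1+a_j)/2+O(\zeta)$ with her own taste vector and $1/2+O(\zeta)$ with every other one.

We use these properties in the two attainability arguments.

*Upper bounds on value.* Knowing a tier-$j$ user's taste vector permits a payoff of at most $U(1/2)+G_j+o(1)$. Now suppose $c_j>F_{a_j}(b,1)$, and reveal the tier of every user. Apply the proof of Proposition 1(2) within tier $j$, with a single genre and $z=(1+a_j\sigma)/2$. Here $R=1/2$ and $\bar P=P_0$, so no background is needed. Bound (9) holds with $K_j$ in place of $\beta K'$ and with $S_\alpha=\|1+a_j\sigma\|_\alpha$. The rest of that proof shows that the tier receives at most $U(1/2)+o(1)$. This argument requires only $L/M\to0$ of the history. Since $F_{a_j}(b,1)\le b$, it also covers tiers with $c_j>b$ in part (2).

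For part (2), it remains to consider $c_j>\iota(a_j)$. As $\alpha\downarrow1$, we have $\alpha\ln\|1+a_j\sigma\|_\alpha/(\alpha-1)\to\iota(a_j)$. The bound (9) therefore tends to zero for $\alpha$ close to one. The target's history and rated menu together form one record. By Pinsker's inequality, its distribution given the taste vectors is, on average, within $o(1)$ in total variation of the distribution for a user with independent fair ratings. The other records are independent of it given the taste vectors. Hence no recommender delivers more than $U(1/2)+o(1)$ to this tier.

*Attainability in part (1).* By (8) with a constant labeling, every tier receives at least $U(1/2)-o(1)$. Consider a tier with parameters $(a,c)$ and $s=F_a(b,1)-c>0$. Fix $\delta\in(0,1)$ and set $\rho_0=a\delta/4$. Choose $\kappa$ and $\gamma$ as in Lemma 3, with $c'=c/(1-\kappa)\le c+s/16$. With probability tending to one, the event in Lemma 1 holds and every taste vector $\theta$ in the tier is $\gamma$-settled by the labeling $g$ of a bounded panel group. We claim that $\mathbb E|\theta-\theta^g|<\delta$ for large $D$.

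Suppose otherwise. For every user,

$$\rho(x)\ge\mathbb E\big[(x^{(g,\theta)}-x^g)\theta\big]=\mathbb E\big[x_i(\theta-\theta^g)\big].$$

Over users of type $\theta$, the right side has mean $\frac a2\mathbb E|\theta-\theta^g|\ge2\rho_0$. By Hoeffding's inequality, $\rho(x)\ge\rho_0$ for all but $o(1)$ of them. Let $X$ be the set of users with $\rho(x)\ge\rho_0$ and agreement rate $(1+a)/2+O(\zeta)$ with $\theta$. Then $\mu(X)\ge e^{-c'n-o(D)}$.

Apply Lemma 4 to $P=\mathrm{Bernoulli}((1+a)/2)$ and $\mathcal N=\{\mathrm{Bernoulli}(1/2)\}$, for which $b^*\le b-7s/8$. After rounding $Q$ to multiples of $1/n$, the numbers $A=c'+\mathrm{KL}(Q\|P)$ and $J=\mathrm{KL}(Q\|\mathrm{Bernoulli}(1/2))$ satisfy

$$A\le b-s/2,\qquad 2A-J\le b-s/2.$$

Let $E$ be the event that the last $n$ indicators of agreement with $\theta$ have empirical distribution $Q$. By (F1) and the bounds on agreement rates,

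$$\Pr\nolimits_\mu(x\in X,\ E)\ge e^{-nA-o(D)},\qquad\Pr\nolimits_\mu(E)\le e^{o(D)}\big(e^{-nA}+e^{-nJ}\big).$$

Lemma 3 then gives

$$e^{-nA}\le e^{sD/8+o(D)}\big(e^{-bD}+e^{-bD/2-nA/2}+e^{-bD/2-nJ/2}\big).$$

Each term in parentheses is at most $e^{-nA-sD/4}$, a contradiction. This proves the claim.

A fixed policy's payoff is affine in $x$. The average of $U(x^g)$ over users of type $\theta$ is therefore at least $U((1+a\theta^g)/2)$. By (3) and the claim, this is at least $U((1+a\sigma)/2)-I\delta-o(1)$. Using (8) and letting $\delta\downarrow0$ proves part (1).

*Attainability in part (2).* Let $\mathcal J$ be the set of tiers with $c_j<\min\{b,\iota(a_j)\}$. For each, choose $a_j'\in(0,a_j)$ with $c_j<\iota(a_j')$. A list of $K_j$ candidate taste vectors for every $j\in\mathcal J$ defines the following rule. If exactly one candidate agrees with at least a fraction $(1+a_j')/2$ of the history, where $j$ is its tier, act optimally for that type. Otherwise, recommend the first menu item if $u(1/2)\ge0$ and nothing if not.

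Suppose the list consists of the true vectors. A user in one of these tiers passes her own type's test with probability tending to one. By (F1), the probability that a user passes any other test is at most $\sum_{j\in\mathcal J}K_je^{-L\iota(a_j')+o(D)}+o(1)\to0$. This rule therefore attains the limit in part (2).

Each record supplies an independent trial of every rule, with its first $L$ ratings as the history and its last $I$ items as the menu. There are $2^{M\sum_{j\in\mathcal J}K_j}$ lists. By (F2), choosing the empirically best one loses $O\big(\sqrt{M\sum_{j\in\mathcal J}K_j/N}\big)$, which tends to zero because $c_j<b$ on $\mathcal J$. ■
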